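# Locally Private Numerical Vector Estimation at Every Sample Size and Privacy Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging sparse numerical vectors is a basic task in federated learning and key-value analytics. For $s$-sparse ternary vectors of dimension $d$ under $\epsilon$-local differential privacy, Wang et al. obtained the minimax squared error $\Theta(\frac{ds}{n\epsilon^2})$, with bounds that match when $\epsilon\le1$ and $n\epsilon^2\gtrsim d^2/s$. We determine the minimax risk up to universal constants for all $n,d,s,\epsilon$ and every $\ell_p^p$ loss with $1\le p\le2$. The lower bound covers fully interactive protocols, and a non-interactive mechanism called Vote attains it. We also study the leading constant for $1\ll s\ll d$ and large samples. In units of $\frac{ds\,e^\epsilon}{n(e^\epsilon-1)^2}$, the minimax squared error lies asymptotically between $2\pi$ and $8$. We find its exact value when $\epsilon\to0$ and for every $\epsilon\ge4$.

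## 1 Introduction

Local differential privacy (LDP) allows a server to learn population statistics from users who randomize their own data. Many such statistics are means of sparse vectors. As in Wang et al. [1], each of $n$ users holds an element of
$$\mathcal X^s=\{x\in\{-1,0,1\}^d:\ \|x\|_0=s\},\qquad 1\le s\le d.$$
Such a vector may be a sparsified and quantized gradient, or a list of $s$ keys with binary values.

### 1.1 High Dimensions and Large Budgets

In these applications $d$ is the size of a model or of a key universe, so $n\epsilon^2$ can be far below $d^2/s$. The budget need not be small either. When reports are shuffled, a local budget of order $\log n$ still gives a meaningful central guarantee [2]. Both situations call for error bounds that place no restriction on $n$ or $\epsilon$.

### 1.2 Existing Results

For $\epsilon\le1$, Theorems 2 and 4 of [1] place the minimax squared error between constant multiples of
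$$\min\Big\{\frac{s^2}{d},\frac{ds}{n\epsilon^2}\Big\}\qquad\text{and}\qquad\frac{ds}{n\epsilon^2}.$$
The ratio of these bounds is unbounded when $n\epsilon^2\ll d^2/s$. Larger budgets have been treated for categorical data with large samples [3], for dense vectors [4], and for sparse product distributions in two parameter windows [5]. Small samples have been treated for categorical data [6]–[8]. To our knowledge, no earlier result gives the rate for all parameters, even when $s=1$.

### 1.3 Our Contributions

Put $\kappa=(e^\epsilon-1)^2/e^\epsilon$ and $\epsilon_*=\log(2d/s)$. We define a noise level $\sigma$ and a detection level $\omega$. If $\epsilon\le\epsilon_*$, let
$$\sigma^2=\frac{s}{n\kappa},\quad L=\log\Big(e+\frac{d^2}{ns\kappa}\Big),\quad \xi=\sqrt{\frac{s\kappa L}{n}},\quad\omega=\frac{sL}{n\log(1+\xi)}.\tag{1}$$
If $\epsilon>\epsilon_*$, let
$$k_*=\min\{s,\epsilon/\epsilon_*\},\qquad\omega=\frac{s}{nk_*},\qquad\sigma^2=\frac{s\omega}{d}.\tag{2}$$

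- **Minimax lower bounds for all parameters.** For $1\le p\le2$, every fully interactive protocol has worst-case $\ell_p^p$ risk at least a universal constant times
$$R_p=\min\{s,\ s\omega^{p-1},\ d\sigma^p\}.\tag{3}$$
- **A mechanism that matches them.** The Vote mechanism, followed by a Euclidean projection, has risk $O(R_p)$. Thus $R_p$ is the minimax rate, and interaction never improves it.
- **Leading constants.** For $1\ll s\ll d$ and large $n$, we determine the constant in front of $ds/(n\kappa)$ exactly when $\epsilon\to0$ or $\epsilon\ge4$. For $0<\epsilon<4$ we determine it only within a factor $4/\pi$.

Section 2 fixes the model and Section 3 compares the closest results. Sections 4 and 5 give the lower and upper bounds. Section 6 treats constants, and Section 7 concludes.

## 2 Preliminaries

Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ hide universal constants. We write $y_+=\max\{y,0\}$, and $\mathbf 1[\cdot]$ for an indicator.

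### 2.1 Numerical Vector

The data $X_1,\dots,X_n$ are i.i.d. from an unknown law $P$ on $\mathcal X^s$. The mean $\theta(P)$ lies in the convex set
$$\Theta=\{\theta\in\mathbb R^d:\ \|\theta\|_\infty\le1,\ \|\theta\|_1\le s\}.$$

### 2.2 Differential Privacy

A *fully interactive protocol* has finitely many rounds. In each round, a user selected from the public history publishes a message whose law depends on that history and on the user's own datum. Users may speak repeatedly. The transcript $Z$ contains all messages and public coins.

**Definition 1 ($\epsilon$-LDP).** A protocol is $\epsilon$-LDP if changing one datum changes the probability of every transcript event by a factor of at most $e^\epsilon$.

Group the conditional densities of the messages by sender, as in [4], [5]. The density of $Z$ given the data then has the form $\prod_i f_i(z,x_i)$. After discarding a null set, privacy gives $0<f_i(z,x)\le e^\epsilon f_i(z,x')$.

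Hence the $X_i$ remain independent given $Z$, and the posterior of $X_i$ has density $g_i=f_i(Z,\cdot)/\mathbb E_Pf_i(Z,X)$ with respect to $P$. We call a positive random variable $g$ a *tilt* if $\mathbb Eg=1$ and $\sup g\le e^\epsilon\inf g$. Each $g_i$ is a tilt under $P$. Writing $g_0=\inf g\le1$, every tilt satisfies
$$g\le e^\epsilon,\qquad\operatorname{Var}g\le(e^\epsilon g_0-1)(1-g_0)\le\kappa/4,\tag{4}$$
where the variance bound follows from $\mathbb E[(e^\epsilon g_0-g)(g-g_0)]\ge0$.

### 2.3 Local Private Minimax Risks

We study
$$\mathfrak M_p=\inf\ \sup_P\ \mathbb E\|\widehat\theta(Z)-\theta(P)\|_p^p,$$
where the infimum runs over all fully interactive $\epsilon$-LDP protocols and all estimators.

## 3 Closely Related Works

**Collision and CoCo [1].** These mechanisms have squared error $O(\frac{ds}{n\epsilon^2})$ for $\epsilon=O(1)$. The accompanying lower bound splits the coordinates into $s$ buckets, a device we reuse. Applying that bound in a smaller dimension gives $\sqrt{s^3/(n\epsilon^2)}$ for $s\le n\epsilon^2\le d^2/s$, which is still short by a factor $\sqrt L$.

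**Fisher information bounds [5].** Barnes, Chen and Özgür consider product Bernoulli laws whose means sum to at most $s\le d^{1-\Omega(1)}$. They obtain the rate $ds/(n\kappa)$ when $\epsilon\le\log(d/s)$ and $n/\log n\gtrsim d^3\log d/\min\{1,\epsilon^2\}$. They obtain $s^2\log d/(n\epsilon)$ when $20\log d\le\epsilon\le s\log d$ and $n\epsilon\ge d\log d$. These rates correspond to the term $d\sigma^2$ of (3). We borrow their technique of bounding the posterior mean of a score through its variance or its moment generating function.

**High-dimensional histograms [6]–[8].** For $s=1$ and small $\epsilon$, Bassily [6] uses the projection method of [9] to get squared error $O(\sqrt{\log d/(n\epsilon^2)})$. In the same privacy range, Acharya et al. [7] find the logarithmic cost of an unknown support. For large $\epsilon$, Canonne and Gentle [8] determine the $\ell_\infty$ error up to a factor $\log n$. Our upper bound also uses projection. Our lower bound perturbs one block at a time, as is usual in Assouad-type arguments [10]. Its key ingredient is the information bound in Lemma 2(iii).

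**Threshold mechanisms and exact constants.** Vote belongs to the family of subset selection [3], PrivSet [11] and PrivUnit [12], which favor outputs that correlate with the input. Zhao et al. [13] use random sign projections, and their Section 9.2 describes a recent subset selection variant for sparse vectors with $\epsilon\ge1$. We claim no novelty for the threshold principle or for the upper bound $O(ds/(n\kappa))$ alone. Exact optimality was previously known for categorical data with large samples [14] and for unbiased estimation on the sphere [15].

## 4 Minimax Lower Bounds

Fix positive integers $b,w$ with $sbw\le d$, and $\delta\in(0,1]$. Take $m=sb$ disjoint *blocks* of $w$ coordinates each, and arrange them in $s$ *buckets* of $b$ blocks each. Independently for each block $a$, let $V_a$ be uniform over the $2w$ signed coordinate vectors supported in that block.

Given $V=v$, a sample from $P_v$ is drawn as follows. Each bucket independently activates one uniformly chosen block. An active block $a$ contributes $v_a$ with probability $(1+\delta)/2$, and $-v_a$ otherwise. The sum lies in $\mathcal X^s$, and $\theta(P_v)=\frac\delta b\sum_av_a$.

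**Lemma 1 (Blockwise Fano bound).** *If $I(V;Z)\le\frac m6\log(2w)$ for every $\epsilon$-LDP protocol, then $\mathfrak M_p\ge\frac1{16}s\delta^pb^{1-p}$ for $1\le p\le2$. When $w=1$, it suffices that $I(V;Z)\le m/9$.*

**Lemma 2 (Information bounds).** *Let*
$$\Gamma(b)=\min\Big\{\frac\kappa b,\ \frac{16\epsilon}{\log(2b)},\ 4s\Big\}.$$
*Every fully interactive $\epsilon$-LDP protocol satisfies:*

*(i) $I(V;Z)\le n\epsilon$;*

*(ii) $I(V;Z)\le n\delta^2\Gamma(b)$, if $w=1$ and $\delta\le1/2$;*

*(iii) $I(V;Z)\le96\,n\log(1+\kappa/b)$, if $\delta=1$ and $b\ge2$.*

*Proofs.* See Appendix A. ∎

Part (ii) limits how well signs can be learned. Part (iii) limits how well locations can be learned, and does not depend on the block width $w$. Choosing $b,w,\delta$ gives the lower bound.

**Theorem 1.** *There is a universal constant $c>0$ such that, for all $n\ge1$, $1\le s\le d$, $\epsilon>0$ and $1\le p\le2$,*
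$$\mathfrak M_p\ge c\min\{s,\ s\omega^{p-1},\ d\sigma^p\}.$$

*Proof.* See Appendix B. ∎

Theorem 2 below shows that this bound is tight. To read it, note that (1) gives $\omega=\sigma\sqrt L\cdot\xi/\log(1+\xi)$ and $\xi=\kappa\sigma\sqrt L$. In the range $\epsilon\le1$ considered in [1], the rate becomes
$$\mathfrak M_2\asymp\min\Bigg\{s,\ \sqrt{\frac{s^3}{n\epsilon^2}\log\Big(e+\frac{d^2}{ns\epsilon^2}\Big)},\ \frac{ds}{n\epsilon^2}\Bigg\}.$$
For $\epsilon>\epsilon_*$ it becomes
$$\mathfrak M_2\asymp\min\Big\{s,\ \frac sn+\frac{s^2\log(2d/s)}{n\epsilon}\Big\}.$$

Between these ranges lies a regime with $\xi\gg1$, where the noise has Poisson tails. For example, $s=1$ and $n=e^\epsilon=\sqrt d$ give
$$\mathfrak M_2\asymp\frac{\log d}{n\log\log d}\qquad(d\to\infty).$$
This is of larger order than both $\sqrt{\log d/(ne^\epsilon)}$ and $\log d/(n\epsilon)$, the expressions suggested by the two other ranges.

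## 5 Optimal Mean Mechanism

For $q\in(0,1)$, let $U_q$ be the law on $\{-1,0,1\}^d$ with independent coordinates, each equal to $+1$ with probability $q/2$ and to $-1$ with probability $q/2$. Let $S$ be the sum of $s$ such coordinates. Under $U_q$, the inner product $\langle z,x\rangle$ has the law of $S$ for every $x\in\mathcal X^s$.

**Definition 2 ($(q,k)$-Vote mechanism).** Let $1\le k\le s$ be an integer. On input $x$, output $z$ with probability
$$\mathbb P[z\mid x]=\frac{U_q(z)\exp(\epsilon\,\mathbf 1[\langle z,x\rangle\ge k])}{\Omega},\qquad\Omega=1+(e^\epsilon-1)\mathbb P[S\ge k].$$
From the reports $Z_1,\dots,Z_n$, the server computes
$$\widetilde\theta=\frac1{n\beta}\sum_{i=1}^nZ_i,\qquad\beta=\frac{(e^\epsilon-1)\,\mathbb E\big[S\,\mathbf 1[S\ge k]\big]}{s\Omega},$$
and returns the Euclidean projection $\widehat\theta$ of $\widetilde\theta$ onto $\Theta$.

**Proposition 1.** *Vote is $\epsilon$-LDP. Given the input $x$, and using auxiliary coins, coordinate $j$ of a report can be written as $A_j+B_j$, where*

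- *$A_jB_j=0$, $\ \mathbb EA_j=\beta x_j$ and $\mathbb EA_j^2=\beta|x_j|$;*
- *$B_j\in\{-1,0,1\}$ is symmetric and $\mathbb P[B_j\ne0]\le q$.*

*Consequently $\widetilde\theta$ is unbiased, and*
$$\mathbb E\|\widehat\theta-\theta\|_2^2\le\frac1n\Big(\frac s\beta+\frac{dq}{\beta^2}\Big).\tag{5}$$

*Proof.* Privacy holds because $\Omega$ does not depend on $x$. If $x_j=0$, coordinate $j$ keeps its law under $U_q$, and we take $A_j=0$.

If $x_j\ne0$, symmetry among the coordinates in the support gives $\mathbb E[x_jz_j]=\mathbb E\langle z,x\rangle/s=\beta$. The exponential weight is nondecreasing in $x_jz_j$, so $\mathbb P[z_j=-x_j]\le q/2$. Moreover $\mathbb P[z_j=x_j]=\mathbb P[z_j=-x_j]+\beta$. Use a coin to select a part of the event $\{z_j=x_j\}$ of probability $\beta$. Set $A_j=x_j$ there and $A_j=0$ elsewhere. The remainder $B_j$ has the stated properties.

Thus a report has mean $\beta x$ and $\mathbb E\|z\|_2^2\le s\beta+dq$. Projection does not increase the distance to $\theta$, which gives (5). ∎

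We choose the parameters as follows:
$$(q,k)=\begin{cases}\big(\frac1{2se^\epsilon},\,1\big),&\epsilon\le3\epsilon_*,\\[3pt]\big(\frac k{2d},\,k\big)\ \text{ with }k=\min\{s,\lfloor\frac{\epsilon}{3\epsilon_*}\rfloor\},&\epsilon>3\epsilon_*.\end{cases}\tag{6}$$
They depend on neither $n$ nor $p$.

**Theorem 2.** *With the parameters (6), Vote satisfies $\sup_P\mathbb E\|\widehat\theta-\theta\|_p^p\lesssim R_p$ for all $n,d,s,\epsilon$ and $1\le p\le2$. Hence $\mathfrak M_p\asymp R_p$.*

*Proof.* Let $\Delta=\widehat\theta-\theta$. Since $\|\Delta\|_1\le2s$, Hölder's inequality gives
$$\|\Delta\|_p^p\le\min\big\{(2s)^{2-p}\|\Delta\|_2^{2(p-1)},\ d^{1-p/2}\|\Delta\|_2^p\big\}.$$
By Jensen's inequality it suffices to treat $p=2$. We always have $\|\Delta\|_2^2\le4s$. We next prove the bound $O(d\sigma^2)$.

Suppose $\epsilon\le3\epsilon_*$. Put $\gamma=1-e^{-\epsilon}$, so that $\kappa=e^\epsilon\gamma^2$. We have $\mathbb ES_+\ge\frac{sq}2(1-q)^{s-1}\ge sq/4$. Also $\mathbb P[S\ge1]\le sq/2$, so $\Omega\le5/4$. Therefore
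$$\beta\ge\frac{\gamma}{10s},\qquad\mathbb E\|\Delta\|_2^2\le\frac{10s^2}{n\gamma}+\frac{50ds}{n\kappa}.\tag{7}$$
If $\epsilon\le\epsilon_*$, then $1/\gamma=(e^\epsilon-1)/\kappa\le2d/(s\kappa)$, and the risk is at most $70d\sigma^2$. If $\epsilon_*<\epsilon\le3\epsilon_*$, then $\gamma\ge1/2$, $\kappa\ge d/(2s)$ and $k_*\le3$. The risk is then at most $120s^2/n\lesssim d\sigma^2$.

Suppose $\epsilon>3\epsilon_*$. Since $q\le1/2$ and $qs\le k/2$, we have $(1-q)^s\ge4^{-qs}\ge2^{-k}$. Thus
$$\mathbb P[S\ge k]\ge\binom sk\Big(\frac q2\Big)^k(1-q)^s\ge\Big(\frac s{8d}\Big)^k\ge e^{-3k\epsilon_*}\ge e^{-\epsilon}.$$
It follows that $(e^\epsilon-1)\mathbb P[S\ge k]\ge1/2$ and $\beta\ge k/(3s)$. By (5) the risk is at most $8s^2/(nk)$. This is $O(d\sigma^2)$ because $k\ge k_*/6$.

It remains to prove the bound $O(s\omega)$. For $\epsilon>\epsilon_*$ we have $s\omega=d\sigma^2$, and for $\omega>1$ the bound $4s$ suffices. Appendix C treats the case $\epsilon\le\epsilon_*$, $\omega\le1$. ∎

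## 6 Leading Constants

### 6.1 The Constant of Vote

Let $S_\lambda$ be the sum of a Poisson($\lambda$) number of independent uniform signs. Its probabilities are $\nu_j=\mathbb P[S_\lambda=j]=e^{-\lambda}I_j(\lambda)$, where $I_j$ is the modified Bessel function. They decrease in $|j|$. Define
$$\Psi(y)=\big(|y|-\tfrac12\big)_+,\qquad F(\lambda)=\mathbb E\Psi(S_\lambda)=\lambda(\nu_0+\nu_1)-\tfrac12(1-\nu_0).$$
The identity $\nu_j'=\frac12(\nu_{j-1}+\nu_{j+1})-\nu_j$ gives
$$F(0)=0,\qquad F'=\frac{\nu_0+\nu_1}2,\qquad F'(0)=\frac12,\qquad F''=\frac{\nu_2-\nu_0}4\ge-\frac14.\tag{8}$$
The function $F$ is increasing, and $F(\lambda)\sim\sqrt{2\lambda/\pi}$ as $\lambda\to\infty$ by the central limit theorem. Define $\lambda_\epsilon$ and $C(\epsilon)$ by
$$F(\lambda_\epsilon)=\frac1{e^\epsilon-1},\qquad C(\epsilon)=4\kappa\lambda_\epsilon=\frac{4\lambda_\epsilon}{F(\lambda_\epsilon)(1+F(\lambda_\epsilon))}.$$
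Then $C$ extends continuously to $C(0)=2\pi$. Numerically, $C(1)\approx6.79$ and $C(4)\approx7.93$.

**Theorem 3.** *Consider any sequence of problems with*
$$s\to\infty,\qquad s/d\to0,\qquad ns\kappa/d^2\to\infty,\qquad\epsilon\to\epsilon_0\in[0,\infty).$$
*Then*
$$2\pi\le\liminf\frac{n\kappa}{ds}\mathfrak M_2\le\limsup\frac{n\kappa}{ds}\mathfrak M_2\le C(\epsilon_0)\le8.$$
*If $\epsilon_0=0$ or $\epsilon_0\ge4$, then $\frac{n\kappa}{ds}\mathfrak M_2\to C(\epsilon_0)$.*

*Proof of the upper bounds.* Use Vote with $k=1$ and $q=\lambda/s$ for a fixed $\lambda$. Then $S\to S_\lambda$ in law and $\mathbb ES^2=\lambda$, so $\mathbb ES_+\to\mathbb E(S_\lambda)_+$. By (5),
$$\frac{n\kappa}{ds}\mathfrak M_2\le\frac sd\cdot\frac\kappa{s\beta}+\frac{\kappa\lambda}{(s\beta)^2}.\tag{9}$$

If $\epsilon_0>0$, take $\lambda=\lambda_{\epsilon_0}$. Since $F(\lambda)=2\mathbb E(S_\lambda)_+-\mathbb P[S_\lambda\ge1]$, the equation defining $\lambda_{\epsilon_0}$ gives $s\beta\to1/2$. The right side of (9) then tends to $C(\epsilon_0)$. If $\epsilon_0=0$, it tends to $\lambda/(\mathbb E(S_\lambda)_+)^2$, which approaches $2\pi$ as $\lambda\to\infty$.

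To prove $C\le8$, add an independent uniform variable on $[-\frac12,\frac12]$ to $|S_\lambda-\frac12|$. The sum is nonnegative, has mean $F+\frac12$, and has density at most $\nu_0+\nu_1=2F'$. Such a density forces the mean to be at least $1/(4F')$. Hence $(F+F^2)'\ge\frac12$, and $F(1+F)\ge\lambda/2$. ∎

### 6.2 Optimality of the Constant

For a uniformly random sparse vector, every linear projection is close to a symmetric compound Poisson variable. By this we mean a finite sum $Y=\sum_ja_jS^{(j)}$, where $a_j>0$ and the $S^{(j)}$ are independent with the laws of $S_{\rho_j}$. Its variance is $\sum_j\rho_ja_j^2$. The lower bounds of Theorem 3 rest on two extremal inequalities for this class.

**Lemma 3.** *Let $Y$ be symmetric compound Poisson with variance $\lambda$.*

*(i) For every $t\ge0$, $\ \mathbb E|Y-t|\le\sqrt{2\lambda/\pi+t^2}$.*

*(ii) If $\lambda\le1/25$, then $\mathbb E\Psi(Y)\le F(\lambda)$.*

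*Proof.* See Appendix D. The case $t=0$ of (i) is a known property of symmetric infinitely divisible laws [16]. ∎

Appendix E deduces the lower bounds of Theorem 3.

For comparison, at $\epsilon_0=0$ the error formula for CoCo [1, Lemma 3], with the output size recommended there, gives the constant $4/(1-e^{-1})^2\approx10.01$. The optimum $2\pi$ is about 37% smaller. Mechanisms for the Euclidean ball [12], [17] already attain $2\pi$ in this limit. Theorem 3 shows that neither sparsity, bias nor interaction can improve on them.

## 7 Conclusion

We determined the minimax rate of locally private estimation of sparse numerical vectors for all sample sizes, dimensions, sparsities and budgets, under every $\ell_p^p$ loss with $1\le p\le2$. One non-interactive mechanism attains it. In the sparse large-sample limit, that mechanism also attains the exact constant when $\epsilon\to0$ or $\epsilon\ge4$.

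**Future research.** We conjecture that Lemma 3(ii) holds for every $\lambda$, which would make $C(\epsilon)$ exact for all budgets. We have not treated losses with $p>2$. Nor have we optimized communication: a Vote report has up to $s\beta+dq$ non-zero entries on average.

## Appendix A: Proof of the Fano and Information Bounds

**Proof of Lemma 1.** Decode $V_a$ by choosing the candidate $\frac\delta bv_a$ nearest to $\widehat\theta$ in the sup norm on block $a$. A decoding error forces a sup-norm error of at least $\delta/(2b)$ on that block.

Let $\bar e$ be the error probability averaged over the blocks, and let $H$ be the binary entropy. Independence of the $V_a$, Fano's inequality and concavity give
$$I(V;Z)/m\ge\log(2w)-H(\bar e)-\bar e\log(2w-1).$$
If $\bar e\le1/4$, then $H(\bar e)<0.563$ and the right side exceeds $\frac16\log(2w)$. Indeed, $\frac56\log2>0.563$ covers $w=1$, and $\frac7{12}\log4>0.563$ covers $w\ge2$. Hence $\bar e>1/4$, and the risk is at least $\frac m4(\frac\delta{2b})^p$. The last assertion follows from $\frac19<\frac16\log2$. ∎

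The next lemma bounds how far a tilt can move the mean of a bucketed vector.

**Lemma 4.** *Let the random vector $h$ consist of $s$ independent centered subvectors. Suppose each has $\ell_1$ norm at most $c$ and covariance $\preceq\frac{c^2}bI$. Then for every tilt $g$, the vector $\eta=\mathbb E[gh]$ satisfies $\|\eta\|_2^2\le\frac{c^2}4\Gamma(b)$.*

*Proof.* Scale so that $c=1$. Each subvector of $\eta$ has $\ell_1$ norm at most $1$, so $\|\eta\|_2^2\le s$. By (4),
$$\|\eta\|_2^2=\operatorname{Cov}(g,\langle\eta,h\rangle)\le\sqrt{\kappa/(4b)}\,\|\eta\|_2.$$

For the remaining bound, put $\Lambda=\log(2b)$ and $u=\Lambda\eta/2$. Each subvector contributes at most $\Lambda/2$ in absolute value to $\langle u,h\rangle$. Independence, $e^y\le1+y+\frac12y^2e^{|y|}$ and $\Lambda\le\sqrt{2b}$ give
$$\log\mathbb Ee^{\langle u,h\rangle}\le\frac{\sqrt{2b}}{2b}\|u\|_2^2\le\frac\Lambda4\|\eta\|_2^2.$$
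By Jensen's inequality and $g\le e^\epsilon$,
$$\tfrac\Lambda2\|\eta\|_2^2\le\log\mathbb E\big[ge^{\langle u,h\rangle}\big]\le\epsilon+\tfrac\Lambda4\|\eta\|_2^2.$$
Thus $\|\eta\|_2^2\le4\epsilon/\Lambda$. ∎

**Proof of Lemma 2.** The transcript densities under any two values of $V$ differ by a factor of at most $e^{n\epsilon}$. This proves (i). The rest takes three steps.

*1) Erase one block.* Suppose that $Q_{v,a}=(1-h_a)P_v$ is a probability law that does not depend on $v_a$. Here the function $h_a$ may depend on $v$, and $\mathbb E_{P_v}h_a=0$. Put $\eta_{ia}=\mathbb E_{P_v}[g_ih_a]$. This is the posterior mean of $h_a(X_i)$, so its expectation given $V=v$ is zero.

By the factorization in Section 2.2, the transcript density under $Q_{v,a}$ divided by that under $P_v$ equals $\prod_i(1-\eta_{ia})>0$. The $V_a$ are independent, and mutual information is at most the average divergence to any fixed reference law. Therefore
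$$I(V;Z)\le\sum_aI(V_a;Z\mid V_{-a})\le\sum_{i,a}\mathbb E\big[-\log(1-\eta_{ia})-\eta_{ia}\big].\tag{10}$$
For every $\eta<1$,
$$-\log(1-\eta)-\eta\le\eta^2\Big(\frac12+\Big(\log\frac1{1-\eta}\Big)_+\Big).\tag{11}$$
This follows from the power series when $\eta\ge0$, and from Taylor's theorem when $\eta<0$.

*2) Unknown signs.* For (ii), take
$$h_a(x)=\frac{\delta\langle x,v_a\rangle}{1+\delta\langle x,v_a\rangle}.$$
Under $Q_{v,a}$ the sign in block $a$ is uniform, so $Q_{v,a}$ does not depend on $v_a$. We have $-2\delta\le h_a\le\min\{\delta,1/3\}$, and $h_a=0$ unless block $a$ is active.

Within a bucket the covariance is therefore diagonal, with entries at most $4\delta^2/b$. Lemma 4 with $c=2\delta$ gives $\sum_a\eta_{ia}^2\le\delta^2\Gamma(b)$. Since $\eta_{ia}\le1/3$, the bracket in (11) is at most $\frac12+\log\frac32<1$. Now (10) gives (ii).

*3) Unknown locations.* For (iii), take
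$$h_a=\frac{b\,\mathbf 1[a\text{ active}]-1}{b-1}.$$
Then $Q_{v,a}$ is $P_v$ conditioned on block $a$ being inactive, which does not depend on $v_a$. Each bucket's subvector has $\ell_1$ norm $2$ and covariance $\preceq\frac b{(b-1)^2}I\preceq\frac4bI$. Lemma 4 gives $\sum_a\eta_{ia}^2\le\Gamma(b)$.

Put $y=\kappa/b$. Privacy and $e^\epsilon-1\le\kappa+1$ give
$$\frac1{1-\eta_{ia}}=\frac{\mathbb E_{P_v}f_i}{\mathbb E_{P_v}[f_i\mid a\text{ inactive}]}\le1+\frac{e^\epsilon-1}b\le\frac32(1+y).$$
By (10) and (11), $I(V;Z)\le n\Gamma(b)(1+\log(1+y))$. There are three cases.

- If $y\le1$, then $\Gamma(b)\le y$ and the bound is at most $3n\log(1+y)$.
- If $y>1$ and $\epsilon\le2\log(2b)$, then $\Gamma(b)\le32$ and the bound is at most $96n\log(1+y)$.
- If $\epsilon>2\log(2b)$, then $1+y\ge(2+\kappa)/b\ge e^\epsilon/b\ge e^{\epsilon/2}$. Part (i) gives $I(V;Z)\le2n\log(1+y)$. ∎

## Appendix B: Proof of Minimax Lower Bounds

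Put $D=\lfloor d/s\rfloor$ and $\bar\omega=\min\{1,\omega\}$, so that $R_p=\min\{s\bar\omega^{p-1},d\sigma^p\}$. We use $2\lfloor y\rfloor\ge y$ for $y\ge1$.

When $\epsilon\le\epsilon_*$ we have $s\kappa\le2d$. Together with $d^2/(ns\kappa)\le e^L$, this gives
$$\frac dn\le2e^L,\qquad\xi\le2e^L,\qquad\frac d{n\xi}\le e^L.\tag{12}$$

*1) Signs, for $\epsilon\le\epsilon_*$.* Take $w=1$, $b=\min\{D,\lceil1/\sigma\rceil\}$ and $\delta=\frac13\min\{1,b\sigma\}$. Lemma 2(ii) gives $I(V;Z)\le n\delta^2\kappa/b\le m/9$. By Lemma 1, $\mathfrak M_p\gtrsim sb\min\{1/b,\sigma\}^p$. Considering $\sigma\le1/D$ and $\sigma>1/D$ separately, we obtain
$$\mathfrak M_p\gtrsim\min\{s,\ s\sigma^{p-1},\ d\sigma^p\}.$$
This proves the theorem if $\sigma\ge1$. It also does so if $L\le L_0$, where $L_0$ is the universal constant fixed below. In that case $\xi$ is bounded by (12), so $\omega=\sigma\sqrt L\,\xi/\log(1+\xi)\lesssim\sigma$.

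*2) Locations, for $\epsilon\le\epsilon_*$.* Let $K=4608$. Choose $L_0$ such that $\sqrt{e^L-e}\ge2Ke^{L/4}$ for all $L>L_0$. Assume $\sigma<1$ and $L>L_0$. Take
$$\delta=1,\qquad b=\lceil K/\bar\omega\rceil,\qquad w=\lfloor d/(sb)\rfloor.$$
Since $\bar\omega\ge\sigma$,
$$\frac d{sb}\ge\frac{d\sigma}{2Ks}=\frac{\sqrt{e^L-e}}{2K}\ge e^{L/4}.$$
So $w\ge1$ and $\log(2w)\ge L/4$.

Next, $\kappa/b\le\kappa\omega=\xi^2/\log(1+\xi)\le\xi(1+\xi)$. Lemma 2(iii) then gives
$$I(V;Z)\le192\,n\log(1+\xi)=\frac{192\,sL}\omega\le\frac{192\,mL}K\le\frac m6\log(2w).$$
Lemma 1 yields $\mathfrak M_p\gtrsim sb^{1-p}\gtrsim s\bar\omega^{p-1}$.

*3) Signs, for $\epsilon>\epsilon_*$.* Let $b=\min\{D,\lceil12/\omega\rceil\}$, so that $b\le13/\bar\omega$. Suppose that $k_*=s$ or $2b\ge\sqrt{2d/s}$. In either case $\Gamma(b)\le32k_*$.

Take $w=1$ and $\delta^2=\min\{1,b\omega\}/288$. Lemma 2(ii) gives $I(V;Z)\le nk_*b\omega/9=m/9$. Hence
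$$\mathfrak M_p\gtrsim sb^{1-p}\min\{1,b\omega\}^{p/2}.$$
If $b\omega\ge1$, the right side is $\gtrsim s\bar\omega^{p-1}$. Otherwise $b=D$, and it equals $sD(\omega/D)^{p/2}\ge d\sigma^p/2$.

*4) Locations, for $\epsilon>\epsilon_*$.* With the same $b$, the remaining case is $k_*=\epsilon/\epsilon_*$ and $2b<\sqrt{2d/s}$. Since $2D\ge\max\{2,d/s\}\ge\sqrt{2d/s}$, we must have $b=\lceil12/\omega\rceil$.

Take $\delta=1$ and $w=\lfloor d/(sb)\rfloor$. Then $2w\ge d/(sb)>\sqrt{2d/s}$, so $\log(2w)\ge\epsilon_*/2$. By Lemma 2(i),
$$I(V;Z)\le n\epsilon=\frac{s\epsilon_*}\omega\le\frac{m\epsilon_*}{12}\le\frac m6\log(2w).$$
Lemma 1 again gives $\mathfrak M_p\gtrsim s\bar\omega^{p-1}$. ∎

## Appendix C: Proof of the Small-Sample Error Bound of Vote

Assume $\epsilon\le\epsilon_*$ and $\omega\le1$. Put $u=\log(1+\xi/\gamma)$ and $r=1/(n\beta u)$.

*1) Two scalar inequalities.* We claim that
$$\gamma u\ge\tfrac12\log(1+\xi),\qquad\log(1+\xi)\le4\gamma L.\tag{13}$$
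If $\epsilon\ge1$, then $\gamma>0.63$, which gives the first inequality. The second follows from $\log(1+\xi)\le L+\log3\le2.1L$, by (12).

If $\epsilon<1$, then $\xi\le\xi^2/\log(1+\xi)=\kappa\omega\le\kappa\le2\gamma$. This gives the second inequality. The first follows from $\log(1+y)\ge y/2$ on $[0,2]$.

Combining (7) and (13), we get
$$r\le\frac{20s}{n\log(1+\xi)}=\frac{20\omega}L,\qquad\frac1{n\beta}\le40\omega.\tag{14}$$

*2) Separate signal from noise.* Apply Proposition 1 independently to each user. Then $\widetilde\theta-\theta=M+N$, where
$$M_j=\frac1{n\beta}\sum_iA_{ij}-\theta_j,\qquad N_j=\frac1{n\beta}\sum_iB_{ij}.$$
The first term satisfies $\mathbb E\|M\|_2^2\le s/(n\beta)\le40s\omega$. For the second, $\cosh u-1\le(e^u-1)^2/2$ gives
$$\mathbb Ee^{\pm N_j/r}\le\exp\big(nq(\cosh u-1)\big)\le\exp\Big(\frac{nq\xi^2}{2\gamma^2}\Big)=e^{L/4}.$$

Write $N=N'+N''$, where $N'$ clips each coordinate of $N$ to $[-2rL,2rL]$. Since $y_+^2\le e^y$,
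$$\mathbb E\|N''\|_2^2\le2dr^2e^{L/4-2L}\le2dr^2e^{-L}.$$
By (12), (14) and $1/\log(1+\xi)\le1+1/\xi$,
$$dr\le20s\Big(\frac dn+\frac d{n\xi}\Big)\le60se^L.$$
Hence $\mathbb E\|N''\|_2^2\le120sr\lesssim s\omega$. Also $\|N'\|_\infty\le2rL\le40\omega$.

*3) Project.* The optimality condition of the projection and $\|\Delta\|_1\le2s$ give
$$\|\Delta\|_2^2\le\langle\widetilde\theta-\theta,\Delta\rangle\le80s\omega+\|M+N''\|_2\|\Delta\|_2.$$
So $\|\Delta\|_2^2\le160s\omega+\|M+N''\|_2^2$, whose expectation is $O(s\omega)$. ∎

## Appendix D: Proof of the Compound Poisson Inequalities

**Part (i).** Let $G$ be an independent standard normal variable, and put $Y'=Y+t\sqrt{\pi/2}\,G$. Condition on $Y$ and the sign of $G$. Jensen's inequality and the symmetry of $Y$ give $\mathbb E|Y-t|\le\mathbb E|Y'|$.

The characteristic function of $Y$ is $\exp(-\sum_j\rho_j(1-\cos a_j\zeta))\ge e^{-\lambda\zeta^2/2}$. So the characteristic function of $Y'$ dominates that of a centered normal variable with the same variance $\lambda+\pi t^2/2$. The formula
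$$\mathbb E|Y'|=\frac2\pi\int_0^\infty\frac{1-\mathbb E\cos(\zeta Y')}{\zeta^2}\,d\zeta$$
now gives $\mathbb E|Y'|\le\sqrt{2\lambda/\pi+t^2}$.

**Part (ii).**

*1) Round the jumps.* First assume that every $a_j\le3/2$. Put $\iota_j=\mathbf 1[a_j>1/2]$ and $r_j=a_j-\iota_j$, so that $|r_j|\le\min\{a_j,1/2\}$. Write $Y=T+R$, where $T=\sum_j\iota_jS^{(j)}$ and $R=\sum_jr_jS^{(j)}$. Set
$$\mu=\sum_j\rho_j\iota_j,\qquad c=\sum_j\rho_j\iota_jr_j,\qquad v=\sum_j\rho_jr_j^2.$$
Then $T$ has the law of $S_\mu$, and
$$\lambda=\mu+2c+v,\qquad\mu\le4\lambda,\qquad v\le\lambda.$$
The triangle inequality in $L^2$ gives $|\sqrt\lambda-\sqrt\mu|\le\sqrt v$. Hence $(\lambda-\mu)^2\le9\lambda v$.

*2) Compare expansions.* The slope of $\Psi$ increases by one at each of $\pm\frac12$. So for every integer $k$ and real $r$, with $\operatorname{sgn}0=0$,
$$\Psi(k+r)-\Psi(k)-r\operatorname{sgn}k\le(|r|-\tfrac12)_++(|r|-\tfrac32)_+\le r^4.$$
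A Poisson variable $N$ satisfies $\mathbb E[N\varphi(N)]=\mathbb EN\cdot\mathbb E\varphi(N+1)$. Applying this to the numbers of positive and negative jumps gives
$$\mathbb E[R\operatorname{sgn}T]=\sum_j\frac{\rho_jr_j}2\,\mathbb E\big[\operatorname{sgn}(T+\iota_j)-\operatorname{sgn}(T-\iota_j)\big]=2cF'(\mu).$$
Also $\mathbb ER^4=\sum_j\rho_jr_j^4+3v^2\le v(\frac14+3\lambda)$. Therefore
$$\mathbb E\Psi(Y)\le F(\mu)+2cF'(\mu)+v\big(\tfrac14+3\lambda\big).$$

On the other hand, (8) gives $F'(\mu)\ge\frac12-\lambda$ and
$$F(\lambda)\ge F(\mu)+(2c+v)F'(\mu)-\tfrac98\lambda v.$$
Subtracting, $F(\lambda)-\mathbb E\Psi(Y)\ge v(\frac14-\frac{41}8\lambda)$, which is nonnegative for $\lambda\le1/25$.

*3) Restore the large jumps.* Start with all jumps $a_j>3/2$ removed, and raise their rates from zero one at a time. For a jump of size $a$, the derivative of $\mathbb E\Psi(Y)$ with respect to its rate is
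$$\mathbb E\Big[\frac{\Psi(Y+a)+\Psi(Y-a)}2-\Psi(Y)\Big]=\frac12\,\mathbb E\Big[\big(a-|Y-\tfrac12|\big)_++\big(a-|Y+\tfrac12|\big)_+\Big].$$
This is at most $a-\frac12\le\frac49a^2$. By (8), the derivative of $F(\operatorname{Var}Y)$ is at least $a^2(\frac12-\frac1{100})$, which is larger. So the inequality is preserved. ∎

## Appendix E: Proof of the Lower Bounds on the Constant

*1) Tilting a compound Poisson variable.* Let $Y$ be symmetric compound Poisson with variance $1$. Let $g$ be a tilt on the same probability space, with $g_0=\inf g$. For $t>0$,
$$\mathbb E[g(Y-t)]\le g_0\big(e^\epsilon\mathbb E(Y-t)_+-\mathbb E(t-Y)_+\big)=\frac{g_0}2\big((e^\epsilon-1)\mathbb E|Y-t|-(e^\epsilon+1)t\big).$$
Thus $\mathbb E[gY]\le t$ whenever $\mathbb E|Y-t|\le t\coth(\epsilon/2)$.

Since $\coth^2(\epsilon/2)=1+4/\kappa$, Lemma 3(i) verifies this condition for $t^2=\kappa/(2\pi)$. If $\lambda_\epsilon\le1/25$, Lemma 3(ii) verifies it for $t^2=1/(4\lambda_\epsilon)$, because by symmetry
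$$\mathbb E|Y-t|=t\Big(1+2\,\mathbb E\Psi\Big(\frac Y{2t}\Big)\Big)\le t\big(1+2F(\lambda_\epsilon)\big)=t\coth(\epsilon/2).$$

By (8), $F(1/25)\ge0.0198>1/(e^4-1)$. So if $\epsilon_0\ge4$, then $\lambda_\epsilon\le1/25$ eventually along the sequence. We conclude that
$$\mathbb E[gY]\le\sqrt{\kappa/c_\epsilon},\tag{15}$$
where we may always take $c_\epsilon=2\pi$, and may eventually take $c_\epsilon=C(\epsilon)$ if $\epsilon_0\ge4$.

*2) A local family.* Let $\delta=(d^2/(ns\kappa))^{1/4}$, which tends to $0$. For $\vartheta\in[-\delta,\delta]^d$, let $P_\vartheta$ choose a uniformly random support of size $s$ and fill it with independent signs of means $\vartheta_j$. Its mean is $\frac sd\vartheta$, and its score is $h_j(x)=x_j/(1+\vartheta_jx_j)$.

The score of the transcript is $\sum_i\eta_i$, where $\eta_i=\mathbb E[h(X_i)\mid Z]=\mathbb E_{P_\vartheta}[g_ih]$. For $i\ne i'$, conditional independence gives $\mathbb E\langle\eta_i,\eta_{i'}\rangle=\mathbb E\langle h(X_i),h(X_{i'})\rangle=0$. So the Fisher information $\mathcal I(\vartheta)$ of the transcript satisfies
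$$\operatorname{tr}\mathcal I(\vartheta)=\sum_i\mathbb E\|\eta_i\|_2^2.\tag{16}$$

*3) Poisson approximation of the score.* Fix a unit vector $u$. Couple $X\sim P_\vartheta$ with $X^0\sim P_0$ so that they share a support and their signs differ independently with probabilities $|\vartheta_j|/2$. Given the support, the variables $h_j(X)-X^0_j$ on it are independent and centered, with second moments $O(\delta)$. Therefore
$$\mathbb E\langle u,h(X)-X^0\rangle^2\lesssim\delta s/d.$$

Next take i.i.d. uniform indices $J_l\in\{1,\dots,d\}$, i.i.d. uniform signs $\varsigma_l$, and $N\sim\text{Poisson}(s)$, all independent. With $e_j$ the coordinate vectors, put
$$\widetilde X=\sum_{l\le N}\varsigma_le_{J_l},\qquad X^0=\sum_{l\le s}\varsigma_le_{J'_l}.$$
Here $J'_l=J_l$ unless $J_l\in\{J'_1,\dots,J'_{l-1}\}$, in which case $J'_l$ is a uniformly chosen unused index. This realizes $X^0\sim P_0$.

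The expected number of replacements is at most $s^2/(2d)$, and $\mathbb E|N-s|\le\sqrt s$. Since the signs are independent, $\mathbb E\|X^0-\widetilde X\|_2^2\lesssim s^2/d+\sqrt s$. The law of $X^0-\widetilde X$ is invariant under signed permutations of the coordinates, so
$$\mathbb E\langle u,X^0-\widetilde X\rangle^2=\tfrac1d\,\mathbb E\|X^0-\widetilde X\|_2^2.$$

Join the two couplings along $X^0$. Then
$$\sqrt{d/s}\,\langle u,h(X)\rangle=Y+W,\qquad\mathbb EW=0,\qquad\mathbb EW^2\lesssim\delta+\frac sd+\frac1{\sqrt s},$$
where $Y=\sqrt{d/s}\,\langle u,\widetilde X\rangle$ is symmetric compound Poisson with variance $1$. By (4), every tilt has $|\mathbb E[gW]|\le\frac12\sqrt{\kappa\,\mathbb EW^2}$. Combining this with (15) and maximizing over $u$ gives
$$\|\eta_i\|_2^2\le\frac{s\kappa}d\Big(\frac1{c_\epsilon}+o(1)\Big),\tag{17}$$
uniformly over $\vartheta$, protocols and transcripts.

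*4) Bound the minimax risk.* The van Trees inequality ([18]; see [5, eqs. (2)–(3)]) states that, in a regular model indexed by $[-\delta,\delta]^d$, every estimator satisfies
$$\sup_\vartheta\mathbb E\|\widehat\vartheta-\vartheta\|_2^2\ge\frac{d^2}{\sup_\vartheta\operatorname{tr}\mathcal I(\vartheta)+\pi^2d/\delta^2}.$$
Our model is regular, since the transcript density is a positive polynomial in $\vartheta$ with bounded score.

Multiply by $(s/d)^2$ and use (16), (17) and $d/\delta^2=\delta^2ns\kappa/d$. We obtain
$$\mathfrak M_2\ge\frac{s^2}{\frac{ns\kappa}d\big(1/c_\epsilon+o(1)\big)}=(c_\epsilon-o(1))\,\frac{ds}{n\kappa}.$$
Together with the upper bounds of Section 6.1, this proves Theorem 3. ∎
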